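# A Sharp Gap between Full and Partial Affine-Scaling Trajectories on Gaussian Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the linear program $\max\{c^Tx : A^Tx\le\mathbf 1\}$ with Gaussian data, $m$ variables and $n$ constraints, where $n/m$ exceeds a large constant and $m$ exceeds a fixed power of $\log n$. For $n\le m^3$, following the affine-scaling trajectory from the origin to relative accuracy $1/n$, with all slacks correct within a factor of three, takes $\sqrt{n/m}$ steps up to powers of $\log n$. The lower bound also holds for the classical central path. When the scaling matrix consists only of a multiple of the identity and the $2m$ nearest constraints, the same path-following algorithm needs polylogarithmically many steps. We also show that, when $n$ is at least a sufficiently large power of $m$, the classical affine-scaling iteration from the origin needs $m^{1/4}/\log^3n$ iterations, for any fixed scaling exponent and any stepsizes. All bounds hold with probability tending to one.

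**Keywords** Affine scaling, constraint reduction, interior point, average-case complexity

**MR(2010) Subject Classification** 90C51, 90C05, 60B20

## 1 Introduction

The affine-scaling (AS) method is the simplest interior point method for the problem

$$\max_{x\in\mathbb R^m} c^Tx,\qquad \text{s.t. } A^Tx\le\mathbf 1, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $\mathbf 1=(1,\dots,1)^T$. At an interior point with slack $s=\mathbf 1-A^Tx$ and $S=\mathrm{Diag}(s)$, it moves along

$$d=[AS^{-2\gamma}A^T]^{-1}c. \tag{1.2}$$

Dikin's method [10] has $\gamma=1$, and Tseng et al. [23] studied general $\gamma>0$.

Gu and Yuan [13] kept only the $M$ constraints with the smallest slacks in (1.2). Related constraint reduction methods appear in [16, 21]. The purpose of these methods is to make each iteration cheaper. However, in some of the experiments of [13] on Gaussian LASSO duals, the number of iterations also falls. For $m=500$ and $\gamma=0.6$, it drops from 107 to 53 when $2m$ of the 8000 constraints are kept. This raises the question whether distant constraints slow down an interior point method on typical problems, and by how much.

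In the worst case, the logarithmic barrier gives $O(\sqrt n)$ iterations per halving of the gap [20]. The reweighting of Lee and Sidford [18] gives $\sqrt m$, up to logarithms. The lower bounds of Todd and Ye [22] and Deza et al. [9] use specially constructed problems. For random problems, Anstreicher et al. [2] proved polynomial upper bounds, and Huhn and Borgwardt [14] analyzed interior point methods in the rotation-symmetric model of [6]. The logarithmic estimates of Mizuno et al. [19] rest on a heuristic randomness assumption at each iteration. The preprint [25] uses logarithmically many outer steps on general problems, but each step solves a nonlinear system.

In this paper, we answer the question for the Gaussian case of the rotation-symmetric model. Under Assumption 2.1, and up to powers of $\log n$, we prove the following.

1. The AS trajectory with $\gamma=1$ can be followed to relative accuracy $1/n$ in $\sqrt{n/m}$ iterations. Every polygonal path that follows it, or the central path, to this accuracy with slacks correct within a constant factor has at least $\min\{m,\sqrt{n/m}\}$ segments. The bounds match for $n\le m^3$, and equal $n^{1/3}$ at $n=m^3$.
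2. A partial trajectory, which uses only the $2m$ nearest constraints, can be followed in polylogarithmically many iterations.
3. If $n$ is at least a sufficiently large power of $m$, the iteration (1.2) itself needs $m^{1/4}$ iterations from the origin, whatever the stepsizes.

Our partial method differs from that of [13]: it adds a multiple of the identity to the scaling matrix, and it recenters by first-order steps. We prove no iteration bound for the unmodified partial method.

Several tools come from earlier work. We use the description of AS trajectories in [4], quadratic extensions of a barrier as in [15], and the counting of line segments as in [1]. We also use the Kac–Rice change of variables [3], leave-one-out arguments as in [11], and the fixed-point equation for Gaussian projections as in [8].

Section 2 presents the algorithm. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 concludes.

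**Preliminaries** $A_j$ is the $j$-th column of $A$, and $A_J$ is the submatrix with columns in $J$. $\Lambda=\{x: A^Tx\le\mathbf 1\}$, and OPT is the optimal value. A point $x\in\Lambda$ is $\varepsilon$-optimal if $c^Tx\ge(1-\varepsilon)\mathrm{OPT}$. We write $L=\log n$, $\|h\|_H^2=h^THh$ and $\|h\|_*=\|h\|_\infty+\|h\|/\sqrt m$. The letter $C$ denotes an absolute constant, and $K$ denotes a quantity of the form $L^C$. Both may change from line to line. Standard concentration inequalities can be found in [24].

## 2 The Full and Partial Path-following Methods

The following assumption is in force throughout.

**Assumption 2.1** The entries of $A$ and $c$ are independent $N(0,1)$ variables. Moreover, $n\ge C_0m$ and $m\ge L^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

In particular, $L$ is large. Put $\tau_0=L^{-5}$.

**Lemma 2.2** *The following hold on an event $\Omega$ of probability at least $1-n^{-10}$.*

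(1) *$\|A\|\le2\sqrt n$, and $\sum_j(A_j^Tx)_+\ge n\|x\|/4$ for all $x$. In particular, $\|x\|\le4$ on $\Lambda$.*

(2) *For every nonzero $x\in\Lambda$, the number $h=1/\|x\|$ satisfies*

$$n(1+h)\exp\big(-(1-1/L)^2h^2/2\big)\le CmL^2. \tag{2.1}$$

(3) *At every $x\in\Lambda$, fewer than $2m$ slacks are at most $4\tau_0$.*

(4) *$\|A_J\|^2\le CmL$ whenever $|J|\le2m$. For all $j$, we have $\|c\|^2,\|A_j\|^2\in[m/2,2m]$ and $|A_j^Tc|\le C\sqrt L\|c\|$.*

*Statements* (1) *and* (2) *remain true after any set of at most $\lceil L\rceil$ columns is deleted.*

*Proof* Statement (4) and the bound on $\|A\|$ follow from Gaussian tail bounds and union bounds. For a unit vector $x$, the sum in (1) has mean $n/\sqrt{2\pi}$. By symmetrization and contraction, its largest deviation over the unit sphere has mean at most $C\sqrt{mn}$. This deviation is $\sqrt n$-Lipschitz in $A$, so (1) fails with probability at most $e^{-n/C}$.

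Let $\bar F$ be the standard Gaussian tail function. By the $\varepsilon$-net theorem [5], except with probability $e^{-m}$, every open halfspace of Gaussian measure at least $CmL/n$ contains a column of $A$. Hence $\bar F(h)\le CmL/n$ for $x\in\Lambda$. Since $e^{-h^2/2}\le C(1+h)\bar F(h)$, this gives (2.1) for $h\le3\sqrt L$. For larger $h$, (2.1) is immediate. A union bound covers the $e^{O(L^2)}$ deletions.

Let $\eta=4\tau_0$, and suppose that $2m$ slacks are at most $\eta$ at some point of $\Lambda$. The set of points of $\Lambda$ at which these slacks are at most $\eta$ has a vertex $x$. This vertex solves $A_J^Tx=\beta$ with $|J|=m$ and $\beta\in\{1-\eta,1\}^m$, and $m$ further columns satisfy $A_j^Tx\in[1-\eta,1]$.

For fixed $J$ and $\beta$, rotation invariance shows that $h=1/\|A_J^{-T}\beta\|$ is distributed as $|N(0,1)|/\|\beta\|$. Its density is at most $\sqrt m\,f(h)^m$, where $f(h)=\exp(-(1-\eta)^2h^2/2)$. Each further column falls in the slab with conditional probability at most $\eta hf(h)$. Thus the probability that (2) holds and (3) fails is at most

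$$2^m\binom nm^2\sqrt m\int_{\{h\text{ satisfies }(2.1)\}}(\eta hf(h)^2)^m\,dh\le\sqrt m\int_0^\infty\Big(\frac{C\eta L^4}{1+h}\Big)^mdh\le e^{-m}.\qquad\square$$

By (4), we have $\mathrm{OPT}\ge\sqrt{m/(CL)}\ge1$ on $\Omega$.

We treat two barriers together. Let

$$\Phi(x)=\frac Q2\|x\|^2+\sum_j\varphi(A_j^Tx),\qquad \varphi(0)=\varphi'(0)=0,\qquad \varphi''(z)=\begin{cases}(1-z)^{-2},&0<1-z<\tau,\\0,&1-z\ge\tau,\end{cases}$$

where $\varphi$ is continuously differentiable on $(-\infty,1)$. The parameters are as follows.

| Case | $M$ | $\tau$ | $Q$ | $\omega$ |
|---|---|---|---|---|
| full | $n$ | $\infty$ | $0$ | $n$ |
| partial | $2m$ | $\tau_0$ | $mL^{12}$ | $mL^{12}$ |

For $x\in\mathrm{int}(\Lambda)$, put

$$z=A^Tx,\quad y_j=\varphi'(z_j),\quad D_j=\varphi''(z_j),\quad \theta_j=s_jy_j,\quad H=QI+ADA^T,$$

where $D=\mathrm{Diag}(D_j)$. Then $y=D^{1/2}\theta$ and $y_jz_j\ge0$. In the full case $y_j=1/s_j-1$ and $\theta=z$. In the partial case $y_j=(1/s_j-1/\tau_0)_+$ and $0\le\theta_j\le1$.

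Let $x(t)$ minimize $\Phi(x)-tc^Tx$, and let $s(t)$ be its slack. Then $x(0)=0$, and $\dot x=H^{-1}c$ whenever no slack equals $\tau$. In the full case, this is the continuous trajectory of (1.2) with $\gamma=1$.

In the partial case, Lemma 2.2(4) gives

$$16\tau_0^{-2}\|A_J\|^2\le Q\qquad(|J|\le2m). \tag{2.2}$$

Hence, on $\Omega$ and in both cases, $|A_j^Th|/s_j\le\|h\|_H$ for all $j$ and $h$.

**Lemma 2.3** *On $\Omega$, we have $H\succeq\omega I/C$, also after at most $\lceil L\rceil$ columns are deleted. Moreover,*

$$\|\nabla\Phi\|^2_{H^{-1}}\le Q\|x\|^2+\|\theta\|^2\le C\omega,\qquad \mathrm{OPT}-c^Tx(t)\le C\omega/t.$$

*Proof* In the partial case $H\succeq QI$. In the full case $\|s\|\le9\sqrt n$, so

$$h^THh\ge\Big(\sum_j|A_j^Th|\Big)^2\Big/\|s\|^2\ge n\|h\|^2/C.$$

The second claim follows from $\nabla\Phi=Qx+AD^{1/2}\theta$, the Cauchy–Schwarz inequality and Lemma 2.2. Finally, let $x^*$ be optimal, with slack $s^*$. Since $y_j\ge-1$,

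$$tc^T(x^*-x)=Qx^T(x^*-x)+y^T(s-s^*)\le32Q+\sum_j\theta_j+\sum_{y_j<0}s_j^*\le C\omega.\qquad\square$$

We measure the trajectory by the relative motion of its slacks:

$$V(t)=\max_j\frac{t|\dot s_j(t)|}{s_j(t)},\qquad \mathcal L(t,t')=\int_t^{t'}V(u)\frac{du}u.$$

By Lemma 2.3, on $\Omega$ the trajectory is Lipschitz, and $V(t)\le C\sqrt\omega\le Cn$.

Given a reference point $\bar x$ with slack $\bar s$, let $J$ index its $M$ smallest slacks. For $j\in J$, let $\bar\varphi_j$ agree with $\varphi$ where $1-z\in[\bar s_j/4,4\bar s_j]$. Outside this interval, continue $\bar\varphi_j$ as a $C^1$ function whose second derivative is frozen at the nearer endpoint. Define

$$\bar\Phi(x)=\frac Q2\|x\|^2+\sum_{j\in J}\bar\varphi_j(A_j^Tx),\qquad \bar H=QI+A_J\bar S_J^{-2}A_J^T.$$

Let $t_0=\omega/(L\sqrt m)$, and let $C_1$ be a large absolute constant.

**Algorithm 2.4** *Path following by first-order affine-scaling steps.*

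**Step 0** *Given $0<\varepsilon<1$, set $\bar x=0$ and $t=0$.*

**Step 1** *Compute $J$, factorize $\bar H$, and set $\delta=1$.*

**Step 2** *Set $t'=\max\{t_0,(1+\delta)t\}$. Starting from $x=\bar x$, repeat $\lceil C_1L\rceil$ times*

$$x:=x-\tfrac1{16}\bar H^{-1}(\nabla\bar\Phi(x)-t'c).$$

**Step 3** *Unless $\bar s/2\le\mathbf 1-A^Tx\le2\bar s$, halve $\delta$ and go to Step* 2.

**Step 4** *Set $\bar x=x$ and $t=t'$. Stop if $t\ge n^3/\varepsilon$; otherwise go to Step* 1.

An iteration is one pass from Step 1 to Step 4. The accepted points $\bar x$ are interior. The auxiliary points in Step 2 need not be feasible.

**Lemma 2.5** *Suppose that $\Omega$ holds and $\|A^Tx(t_0)\|_\infty\le1/10$. Then each iteration executes Step* 2 *at most $CL$ times. The algorithm returns an $\varepsilon$-optimal point after at most*

$$C\log(n/\varepsilon)+CL\,\mathcal L(t_0,2n^3/\varepsilon)$$

*iterations. Each point on the segment between consecutive iterates has slacks within a factor* 3 *of some $s(t)$.*

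*Proof* By Lemma 2.2(3), indices outside $J$ have $\bar s_j>4\tau$. Hence $\bar\Phi=\Phi$ on the box $\bar s/4\le s\le4\bar s$. We have $\bar\varphi_j''\le16\bar s_j^{-2}$, and $\bar\varphi_j''\ge\bar s_j^{-2}/16$ if $4\bar s_j<\tau$. By (2.2), the remaining indices contribute at most $QI$ to $\bar H$. Therefore

$$\bar H/16\preceq\nabla^2\bar\Phi\preceq16\bar H,\qquad |A_j^Th|/\bar s_j\le\|h\|_{\bar H}\quad\text{for all }j.$$

We prove by induction that $\|\bar x-x(t)\|_{\bar H}\le0.01$. Under this hypothesis $x(t)$ lies inside the box, so it minimizes $\bar\Phi-tc^Tx$. Let $x'$ minimize $\bar\Phi-t'c^Tx$. By Lemma 2.3,

$$\|x'-x(t)\|_{\bar H}\le16(t'-t)\|c\|_{\bar H^{-1}}\le C\sqrt\omega.$$

Each update in Step 2 contracts the error by the factor $1-1/256$, so Step 2 ends with $\|x-x'\|_{\bar H}\le0.001$. If $x$ is accepted, then $x'$ lies inside the box, and $x'=x(t')$. By (2.2), the new $\bar H$ is at most four times the old one. This completes the induction. The claims on the segments and on the final accuracy follow, the latter from Lemma 2.3.

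The first trial, with $t'=t_0$, is accepted by hypothesis. A later trial is accepted whenever $\mathcal L(t,t')<1/4$, because then $x(t')$ lies well inside the acceptance region and equals $x'$. Thus $\delta\ge1/(Cn)$ always.

Every later iteration either doubles $t$, or satisfies $\mathcal L(t,(1+2\delta)t)\ge1/4$ for its final $\delta$. Since $(1+\delta)^2>1+2\delta$, a given parameter lies in at most two of these intervals for each of the $O(L)$ values of $\delta$. Summing gives the bound. □

## 3 Upper Bounds

In this section, we show that the mean of $V(t)$ is at most $K\sqrt{\omega/m}$. We first show that no single constraint carries a large multiplier.

**Lemma 3.1** *Fix $t\ge t_0$. With probability at least $1-n^{-5}$, $\Omega$ holds and $x=x(t)$ satisfies*

$$\|x\|\ge\frac1K,\quad \|z\|_\infty\le K,\quad \|y\|_\infty\le\frac{tL^2}{\sqrt m},\quad y^Tz\le Ct\sqrt m. \tag{3.1}$$

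*For $t=t_0$, we may also require $\|z\|_\infty\le1/10$.*

*Proof* Suppose that $\|g\|\ge t\sqrt{m/2}$ and $|A_i^Tg|\le C\sqrt L\|g\|$ for all $i$. The point $p=g/(24L\|g\|)$ has $\|A^Tp\|_\infty\le1/2$, so $\Phi(p)\le8\omega\|p\|^2\le g^Tp/2$. Since $\Phi\ge0$, the minimizer $x_g$ of $\Phi-g^Tx$ satisfies

$$g^Tx_g\ge\|g\|/(48L). \tag{3.2}$$

This remains true with a column deleted. Taking $g=tc$ gives the first bound in (3.1). The last bound follows from $y^Tz=tc^Tx-Q\|x\|^2$.

Let $\Phi_j$ be the barrier without column $j$, and let $x^{(j)}$ minimize $\Phi_j-tc^Tx$. Since $\nabla\Phi_j(x)=tc-y_jA_j$, monotonicity gives $y_jA_j^T(x^{(j)}-x)\ge0$, and $x=x^{(j)}$ if $y_j=0$. Hence $|z_j|\le|A_j^Tx^{(j)}|$. The vector $x^{(j)}$ is independent of $A_j$. Its norm is at most $\min\{4,Ct\sqrt m/\omega\}$ when $\|c\|^2\le 2m$ and the other columns satisfy Lemma 2.2(1). A Gaussian tail bound gives both claims on $z$.

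Now put $Y=tL^2/\sqrt m$, so that $1\le Y\le t$. Let $g=tc-YA_j$, and let $x'$ minimize $\Phi_j-g^Tx$. If $y_j>Y$, monotonicity gives $A_j^Tx'\ge z_j>0$.

The Gaussian vector $g$ is independent of the other columns. So, except with probability $Cn^{-10}$, $x'$ satisfies (3.2) and $\|x'\|\le4$. Conditionally on $g$ and the other columns, $A_j$ is Gaussian with mean $-Yg/(t^2+Y^2)$ and covariance at most $I$. Thus $A_j^Tx'$ has mean at most $-L/C$ and variance at most 16. It is positive with probability at most $e^{-L^2/C}$. Since $y_j\ge-1$, a union bound completes the proof. □

The next lemma is the main estimate. It concerns a Gaussian matrix with one prescribed row, and its bound does not depend on the condition number of $D$.

**Lemma 3.2** *Let $D$ be a fixed positive diagonal matrix of order $N\le n$. Let $Q\ge0$, with $Q>0$ or $N\ge m$. Let $a\in\mathbb R^N$ satisfy $\|a\|_\infty\le K$, and suppose that $\sum_j\varrho_ja_j^2\ge K^{-1}\sum_j\varrho_j$ for all $\varrho\ge0$ such that*

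$$\varrho_i\ge\min\{1,D_i/D_j\}\,\varrho_j\quad\text{for all }i,j. \tag{3.3}$$

*Let $G$ be an $(m-1)\times N$ standard Gaussian matrix, and put*

$$X=\begin{pmatrix}a^T\\G\end{pmatrix}D^{1/2},\qquad H'=QI+XX^T.$$

*Then, for fixed $\theta$ and $r$ with $\|\theta\|_*\le1$ and $r^2\le Qm$,*

$$\mathbb E\big[\|X^T(H')^{-1}(X\theta+re_1)\|_\infty\det H'\big]\le K\,\mathbb E\det H'.$$

*Proof* Define

$$H_0=QI+GDG^T,\quad P=D^{1/2}G^TH_0^{-1}GD^{1/2},\quad R=D^{1/2}(I-P)D^{1/2}.$$

Then $0\preceq P\preceq I$. Let $\hat{\mathbb E}$ denote expectation with the weight $\det H_0/\mathbb E\det H_0$.

(1) *Exact expectations.* Let $b_l$ be the coefficient of $\xi^l$ in $e^{Q\xi}\prod_j(1+D_j\xi)$, and let $b_l^{(j)}$ be the same coefficient with factor $j$ omitted. By the Cauchy–Binet formula, $\det H_0$ is a nonnegative combination of squared minors of $G$, and $\mathbb E\det H_0=(m-1)!\,b_{m-1}$. The product $(1-P_{jj})\det H_0$ is the same determinant without column $j$. Hence

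$$\varrho_j:=\hat{\mathbb E}R_{jj}=D_jb^{(j)}_{m-1}/b_{m-1}.$$

Expanding factor $i$ gives $\varrho_j=D_j\beta+D_iD_j\beta'$ and $\varrho_i=D_i\beta+D_iD_j\beta'$, with the same $\beta,\beta'\ge0$. So (3.3) holds. Differentiating the generating function gives

$$Q+\hat{\mathbb E}\,\mathrm{tr}R=m/q,\qquad q:=b_{m-1}/b_m. \tag{3.4}$$

Put $\mu(\xi)=Q\xi+\sum_j\xi D_j/(1+\xi D_j)$. If $Q=0$, the distribution proportional to $b_lq^l$ is that of a sum of independent Bernoulli variables with mean $\mu(q)$. It is log-concave, so both $m-1$ and $m$ are modes. Darroch's theorem [7] states that a mode of such a sum differs from its mean by at most one. Thus

$$m-1\le\mu(q)\le m.$$

For $Q>0$, the same follows by approximating $e^{Q\xi}$ by $(1+Q\xi/l)^l$ with $l\to\infty$.

Define

$$k=Qq+\sum_j\frac{qD_j}{(1+qD_j)^2},\qquad T=\{j:qD_j\ge1\},\qquad \kappa=\sum_{j\in T}(1-P_{jj}).$$

Termwise comparisons give

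$$k\le m,\qquad \sum_{j\notin T}qD_j\le4k,\qquad |T|\le m+2k,\qquad \mu(q/2)\le m-k/2. \tag{3.5}$$

(2) *A spectral estimate.* We claim that

$$\hat{\mathbb E}\big[(1+k+\kappa)\|R\|\big]\le CLm/q. \tag{3.6}$$

We first work under the unweighted Gaussian law. Put $\ell=10L$ and $\lambda=Q+200\ell/q$. Let $G'$ consist of the first $p$ rows of $G$, with columns $g_j$, and set

$$H_\lambda=\lambda I+G'DG'^T,\qquad \sigma=\mathrm{tr}H_\lambda^{-1},\qquad \sigma_j=g_j^T(H_\lambda-D_jg_jg_j^T)^{-1}g_j.$$

The inverse $Z$ in the definition of $\sigma_j$ is independent of $g_j$. It has $\|Z\|\le1/\lambda$ and $\sigma\le\mathrm{tr}Z\le\sigma+1/\lambda$. By [17, Lemma 1], with probability at least $1-2e^{-\ell}$,

$$-2\|Z\|_F\sqrt\ell\le\sigma_j-\mathrm{tr}Z\le2\|Z\|_F\sqrt\ell+2\|Z\|\ell.$$

Since $\|Z\|_F^2\le\mathrm{tr}Z/\lambda$, this gives

$$\sigma/2-q/100\le\sigma_j\le2\sigma+q/40. \tag{3.7}$$

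Taking the trace of $H_\lambda^{-1}H_\lambda$ also gives

$$p=\lambda\sigma+\sum_j\frac{D_j\sigma_j}{1+D_j\sigma_j}. \tag{3.8}$$

First take $p=m-1$. If $\sigma\ge3q$, then all $\sigma_j\ge q$, and (3.8) gives the contradiction $p>\mu(q)$. Hence $\sigma<3q$ and $\sigma_j\le7q$. Since $\lambda\ge Q$, we have $P_{jj}\ge D_j\sigma_j/(1+D_j\sigma_j)$. By (3.5) and (3.8),

$$\kappa\le|T|-p+\lambda\sigma+7\sum_{j\notin T}qD_j\le C(k+\ell). \tag{3.9}$$

Next suppose that $k\ge400\ell$, and take $p=m-1-p_1$ with $p_1=\lfloor k/8\rfloor$. If $\sigma\le q/8$, then all $\sigma_j\le q/2$, and (3.8) gives $p\le25\ell+m-k/2$. This is false, so (3.7) gives $\sigma_j\ge q/20$. The matrix $R'=(D^{-1}+G'^TG'/\lambda)^{-1}$ has diagonal entries $D_j/(1+D_j\sigma_j)$. Therefore $\mathrm{tr}R'\le20m/q$.

Let $G''$ consist of the remaining $p_1$ rows. Gordon's theorem [12] states that, for a closed set of unit vectors with Gaussian width $w$, the minimum of $\|G''h\|$ over the set is at least $\frac34\sqrt{p_1}-w-u$, except with probability $e^{-u^2/2}$. The unit vectors with $h^T(R')^{-1}h\le p_1/(16\,\mathrm{tr}R')$ have width at most $\sqrt{p_1}/4$. Taking $u=\sqrt{p_1}/4$, we obtain

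$$(R')^{-1}+G''^TG''/\lambda\succeq\frac{p_1}{16\max\{\mathrm{tr}R',\lambda\}}I.$$

The inverse of the left side dominates $R$, and $\lambda\le2m/q$. Hence

$$\|R\|\le Cm/(qk). \tag{3.10}$$

Estimates (3.9) and (3.10) hold outside an event $\mathcal B$ of Gaussian probability at most $5n^{-9}$. They give (3.6) on the complement of $\mathcal B$. When $k<400\ell$, we use $\|R\|\le\mathrm{tr}R$ and (3.4) in place of (3.10).

A squared Gaussian minor of order $l$ is a product of independent variables $\chi_1^2,\dots,\chi_l^2$. Its second moment is $(l+1)(l+2)/2$ times its squared mean. Since $\det H_0\,\mathrm{tr}R$ is a nonnegative combination of squared minors, its $L^2$ norm is at most $m+1$ times its mean. Also $1+k+\kappa\le3n$. So $\mathcal B$ contributes at most $3n(m+1)\mathbb P(\mathcal B)^{1/2}m/q\le m/q$. This proves (3.6).

(3) *Averaging over signs.* Put

$$\zeta=D^{1/2}a,\qquad W=Q+\zeta^T(I-P)\zeta,\qquad F=r+\zeta^T(I-P)\theta.$$

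Block elimination gives $\det H'=W\det H_0$ and

$$X^T(H')^{-1}(X\theta+re_1)=P\theta+\frac FW(I-P)\zeta.$$

It therefore suffices to prove

$$\hat{\mathbb E}\big[W\|P\theta\|_\infty\big]+\hat{\mathbb E}\big[|F|\,\|(I-P)\zeta\|_\infty\big]\le K\hat{\mathbb E}W. \tag{3.11}$$

Multiply the columns of $G$ by independent random signs $\epsilon_j$. This preserves the weighted law and replaces $P_{ij}$ by $\epsilon_i\epsilon_jP_{ij}$. Write $\mathbb E_\epsilon$ for the average over signs. By (3.4) and the hypothesis on $a$,

$$\hat{\mathbb E}W=Q+\sum_j\varrho_ja_j^2\ge m/(Kq). \tag{3.12}$$

Since $P_{ij}^2\le(1-P_{ii})(1-P_{jj})$ for $i\ne j$, we have $\mathbb E_\epsilon W^2\le3(\mathbb E_\epsilon W)^2$.

Up to sign, each coordinate of $P\theta$ is a Rademacher sum with variance at most 1. Coordinate $j$ of $(I-P)\zeta$ is such a sum with variance at most $K(R^2)_{jj}/D_j\le K\|R\|$. Thus

$$\mathbb E_\epsilon\|P\theta\|_\infty^2\le CL,\qquad \mathbb E_\epsilon\|(I-P)\zeta\|_\infty^2\le K\|R\|.$$

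The Cauchy–Schwarz inequality now bounds the first term of (3.11).

The variance of $F$ over signs is at most $2\sum_{i\ne j}P_{ij}^2\zeta_i^2\le K\,\mathrm{tr}R$. Its mean is $r+\sum_j(1-P_{jj})\zeta_j\theta_j$. Here $r^2\le mk/q$. The sum over $T$ is at most $K\sqrt{\kappa\,\mathrm{tr}R}$ in absolute value. By (3.5) and $\|\theta\|\le\sqrt m$, the remaining sum is at most $K\sqrt{mk/q}$. Hence

$$\mathbb E_\epsilon F^2\le K(1+k+\kappa)(\mathrm{tr}R+m/q).$$

By (3.4) and (3.6), the second term of (3.11) is at most

$$K\Big(\hat{\mathbb E}\big[(1+k+\kappa)\|R\|\big]\;\hat{\mathbb E}\big[\mathrm{tr}R+m/q\big]\Big)^{1/2}\le Km/q.$$

Together with (3.12), this proves (3.11). □

**Theorem 3.3** *Under Assumption* 2.1*, in both cases and for every $t\ge t_0$,*

$$\mathbb E[V(t)\mathbb 1_\Omega]\le K\sqrt{\omega/m}.$$

*Proof* Call the pair $(x,z)$ regular if it satisfies (3.1), $\|x\|\le4$ and $\sqrt n\|x\|/4\le\|z\|\le2\sqrt n\|x\|$, and if fewer than $2m$ slacks are below $\tau_0$. By Lemma 3.1 and $V\le Cn$, irregular pairs contribute at most $Cn^{-4}$. It remains to bound the conditional mean of $V(t)$ given a regular pair.

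(1) *The conditional law.* For fixed $A$ of rank $m$, the map $\nabla\Phi$ is injective and locally Lipschitz on $\mathrm{int}(\Lambda)$. We change variables from $tc$ to $x$. On the event that $x(t)$ exists, $(A,x(t))$ has density proportional to

$$\exp\Big(-\frac{\|A\|_F^2}2-\frac{\|Qx+Ay\|^2}{2t^2}\Big)\det H,\qquad A^Tx<\mathbf 1.$$

In particular, almost surely no slack equals $\tau$.

Choose coordinates with $x=\|x\|e_1$. The first row of $A$ is then $z^T/\|x\|$. Given $(x,z)$, the matrix $B$ of the other rows has density proportional to

$$\exp\big(-\|B\|_F^2/2-\|By\|^2/(2t^2)\big)\det H. \tag{3.13}$$

Let $v=t\dot x$ and $u=D^{1/2}A^Tv$. Then

$$Qv+AD^{1/2}(u-\theta)=Qx,\qquad Q\|v\|^2+\|u\|^2\le Q\|x\|^2+\|\theta\|^2\le C\omega. \tag{3.14}$$

Indices with $D_j=0$ occur only in the partial case, where $\|v\|\le C$. Their columns in $B$ are standard Gaussian and independent of $v$, and their slacks are at least $\tau_0$. They contribute at most $K$ to the mean of $V$. We discard them, and it remains to bound the mean of $\|u\|_\infty$.

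(2) *Removing the correlation.* Split the indices into block 1, where $s_j<\tau_0$, and block 2, which contains the rest. Block 2 is empty in the partial case. Write $y=y_{(1)}+y_{(2)}$ and $\theta=\theta_{(1)}+\theta_{(2)}$ accordingly, and put $\eta_i=y_{(i)}/t$. Completing the square in block 2 gives $U^TU=I+yy^T/t^2$, where

$$U=\begin{pmatrix}\big(I+\eta_1\eta_1^T/(1+\|\eta_2\|^2)\big)^{1/2}&0\\ \eta_2\eta_1^T/\sqrt{1+\|\eta_2\|^2}&(I+\eta_2\eta_2^T)^{1/2}\end{pmatrix}.$$

Both $U-I$ and $U^{-1}-I$ are combinations of $\eta_1\eta_1^T$, $\eta_2\eta_1^T$ and $\eta_2\eta_2^T$, with coefficients in $[-1,1]$. For $U-I$, the coefficients are nonnegative.

Define $G=BU^T$ and $a=Uz/\|x\|$. By (3.13), $G$ has the standard Gaussian law weighted by $\det H$. Since $y_jz_j\ge0$ for every $j$, (3.1) gives

$$|z_j|/\|x\|\le|a_j|\le K.$$

We check the hypothesis on $a$ in Lemma 3.2. If $D_j\ge4$, then $z_j\ge1/2$ and $|a_j|\ge1/8$. This covers the partial case. In the full case, all $D_i\ge1/K$ and $\|a\|^2\ge n/16$. Weights satisfying (3.3) therefore obey

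$$\sum_i\varrho_ia_i^2\ge\frac nK\max_{D_j<4}\varrho_j\ge\frac1K\sum_{D_j<4}\varrho_j.$$

So the hypothesis holds in both cases.

Let $X$ and $H'$ be as in Lemma 3.2, and put $E=D^{1/2}U^{-1}D^{-1/2}$. Then $D^{1/2}A^T=EX^T$. Both $E-I$ and $E^{-1}-I$ are combinations, with coefficients in $[-1,1]$, of the matrices

$$t^{-2}(D^{1/2}y_{(i)})\,\theta_{(l)}^T,\qquad (i,l)=(1,1),(2,1),(2,2).$$

Block 1 has fewer than $2m$ indices, and $t/\sqrt m\ge1/L$. So (3.1) gives

$$\|D^{1/2}y_{(1)}\|_*\le Kt^2/m,\qquad \|\theta_{(1)}\|_*\le C.$$

In the full case, we also have $\|D^{1/2}y_{(2)}\|_*,\|\theta_{(2)}\|_*\le K\sqrt{n/m}$ and $t^2\ge n/L^2$. Thus each of the three matrices has the form

$$fg^T\quad\text{with}\quad\|f\|_*\|g\|_*\le K/m. \tag{3.15}$$

In particular, $\|E\|,\|E^{-1}\|\le K$. Since $H=QI+XE^TEX^T$, we have $H'/K\preceq H\preceq KH'$. The difference $H-H'$ has rank at most four, so

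$$K^{-1}\le\det H/\det H'\le K. \tag{3.16}$$

(3) *Application of Lemma* 3.2. Put $u'=X^Tv=E^{-1}u$. Equation (3.14) becomes

$$u'=X^T(H')^{-1}(X\theta'+Q\|x\|e_1),\qquad \theta'=\theta+(E^{-1}-I)u-(E^T-I)(u-\theta).$$

By (3.14) and (3.15), we have $\|u-u'\|_\infty\le K\sqrt{\omega/m}$. For the same reason, $\theta'$ is a combination of at most five vectors of unit $*$-norm that depend only on $(x,z)$. Its coefficients are random, but are bounded by $K\sqrt{\omega/m}$. Also $(Q\|x\|)^2\le16Q\omega$.

By (3.16), replacing the weight $\det H$ by $\det H'$ costs a factor $K$. We apply Lemma 3.2 to each of the five vectors and to the term in $e_1$. The triangle inequality gives $\mathbb E[\|u\|_\infty\mid x,z]\le K\sqrt{\omega/m}$. □

**Theorem 3.4** *Under Assumption* 2.1*, there is an event $\Omega'$ of probability at least $1-n^{-4}$ on which Algorithm* 2.4 *returns an $\varepsilon$-optimal interior point. Its number $N_\varepsilon$ of iterations satisfies*

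$$\mathbb E[N_\varepsilon\mathbb 1_{\Omega'}]\le\begin{cases}K\sqrt{n/m}\,\log(2/\varepsilon)&\text{in the full case},\\ K\log(2/\varepsilon)&\text{in the partial case}.\end{cases}$$

*On $\Omega'$, each iteration uses one factorization and $O(L^2)$ first-order steps.*

*Proof* Let $\Omega'$ be the event of Lemma 3.1 at $t_0$. Integrate Theorem 3.3 by Fubini's theorem, and apply Lemma 2.5. □

## 4 Lower Bounds When All Constraints Are Kept

We first bound the optimal multipliers.

**Lemma 4.1** *With probability at least $1-n^{-5}$, $\Omega$ holds and there is a vector $y^*$ such that*

$$Ay^*=c,\qquad \mathbf 1^Ty^*=\mathrm{OPT},\qquad 0\le y_j^*\le L^2/\sqrt m.$$

*In particular, $\mathrm{OPT}-c^Tx=(y^*)^Ts$ for all $x$.*

*Proof* Use the partial trajectory. By Fatou's lemma, with the stated probability, the event of Lemma 3.1 occurs for infinitely many integers $t$. Let $y^*$ be a cluster point of $y/t$ along these integers. Divide the identities

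$$Ay=tc-Qx,\qquad \mathbf 1^Ty=tc^Tx-Q\|x\|^2+\mathbf 1^T\theta$$

by $t$, and pass to the limit. □

In the next theorem, $x(t)$ is either the full AS trajectory or the classical central path, which corresponds to $\varphi(z)=-\log(1-z)$. For $\rho\ge1$, let

$$\mathcal N(\rho)=\{x: s(t)/\rho\le\mathbf 1-A^Tx\le\rho s(t)\text{ for some }t\ge0\}.$$

**Theorem 4.2** *Fix $\rho\ge1$ and put $w=\sqrt{m/n}$. Under Assumption* 2.1*, the following holds with probability at least $1-n^{-4}$. Every polygonal path in $\mathcal N(\rho)$ from a point whose slacks all exceed $w$ to a $(w/2)$-optimal point has at least*

$$\frac1K\min\Big\{m,\frac1\rho\sqrt{\frac nm}\Big\}$$

*segments.*

*Proof* For both curves, we have $H\succeq nI/C$ and $\mathrm{OPT}-c^Tx(t)\le Cn/t$ on $\Omega$. Put $r=\lceil L\rceil$ and $\eta=C'L\rho w$, with $C'$ a large constant. We may assume $\eta\le1/L$, since otherwise the claimed bound is at most one.

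For fixed $t$, let $N(t)$ count the slacks of $x(t)$ in $[w/(2\rho),4\rho w]$. Fix a set $J$ of $r$ indices, and let $x^J$ be the point of the corresponding curve for the problem without these columns. Suppose that $\Omega$ holds and all indices in $J$ are counted. Then $|y_j|\le2\rho/w$ for $j\in J$, and strong convexity gives

$$\|x(t)-x^J\|\le C\|A_Jy_J\|/n\le Cr\rho\sqrt m/(nw).$$

Since $m/n=w^2$, it follows that $|A_j^Tx^J-1|\le\eta$ for every $j\in J$.

The columns in $J$ are independent of $x^J$. When the other columns satisfy Lemma 2.2(1) and (2), each of these $r$ conditionally independent events has probability at most $C\eta mL^2/n$, by (2.1). Hence

$$\mathbb E\big[N(t)(N(t)-1)\cdots(N(t)-r+1)\mathbb 1_\Omega\big]\le(C\eta mL^2)^r.$$

By Markov's inequality, the probability that $\Omega$ holds and $N(t)>r+e^{10}C\eta mL^2$ is at most $n^{-10}$. We may therefore assume Lemma 4.1 and

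$$N(t)\le K(1+\rho wm)\quad\text{for all }t\in n^{-1}\mathbb Z\cap[0,n^3].$$

Since $|\dot s_j|/s_j\le\|c\|_{H^{-1}}\le C$, for every $t\le n^3$ at most $K(1+\rho wm)$ slacks of $x(t)$ lie in $[w/\rho,2\rho w]$.

Stop the polygon at its first $(w/2)$-optimal point. Every point $x$ of the remaining polygon has gap at least $w/2$. By Lemma 4.1, its gap is at most $\rho$ times that of the associated $x(t)$. Thus $t\le C\rho n/w\le n^3$, and $x$ has at most $K(1+\rho wm)$ slacks in $[w,2w]$.

At the last point, the indices with $s_j\le w$ carry at least half of $\mathbf 1^Ty^*$. There are at least $\mathrm{OPT}\sqrt m/(2L^2)\ge m/K$ of them. For each such $j$, some segment $[x',x'']$ has $s_j(x')>w\ge s_j(x'')>0$. Consider the points

$$x''+2^{-l}(x'-x''),\qquad l=0,1,\dots,\lceil2\log_2n\rceil.$$

From one point to the next, $s_j$ decreases by at most a factor of two. At the last point it is at most $2w$, because all slacks on $\Lambda$ are at most $n$. So $s_j\in[w,2w]$ at one of these points. Each segment therefore accounts for at most $K(1+\rho wm)$ indices, which proves the bound. □

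**Corollary 4.3** *Suppose that Assumption* 2.1 *holds and $n\le m^3$, and take $\varepsilon=1/n$. With probability at least $1-1/L$, both of the following numbers lie between $K^{-1}\sqrt{n/m}$ and $K\sqrt{n/m}$:*

(1) *the least number of segments of a polygon from the origin to an $\varepsilon$-optimal point, in the neighborhood $\mathcal N(3)$ of the full AS trajectory;*

(2) *the number of iterations of Algorithm* 2.4 *in the full case.*

*On the same event, Algorithm* 2.4 *takes at most $K$ iterations in the partial case.*

*Proof* By Lemma 2.5, the iterates in the full case form such a polygon. Apply Theorem 4.2, Theorem 3.4 and Markov's inequality. □

The iterates of the classical AS method need not stay near any trajectory. The next theorem treats them directly.

**Theorem 4.4** *For each $\gamma>0$ there is a constant $C_\gamma$ with the following property. Suppose that Assumption* 2.1 *holds and $n\ge m^{C_\gamma}$. With probability at least $1-n^{-4}$, every sequence*

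$$x^0=0,\qquad x^{i+1}=x^i+\alpha^i[A(S^i)^{-2\gamma}A^T]^{-1}c\in\mathrm{int}(\Lambda),\qquad \alpha^i\ge0,$$

*satisfies*

$$c^Tx^i\le\Big(1-\frac{\log m}{20\log n}\Big)\mathrm{OPT}\qquad\text{for all }i\le m^{1/4}/L^3.$$

*Proof* In this proof $C$ may depend on $\gamma$. Taking $C_\gamma$ large makes $L$ as large as needed. Put

$$\hat c=c/\|c\|,\qquad \xi_j=A_j^T\hat c,\qquad k=m^{1/4},\qquad \psi(z)=\max\{1-z,1/m\}^{-2\gamma}.$$

Define $h$ and $h'$ by $n\bar F(h)=k$ and $n\bar F(h')=k^2$. Then $1\le h'<h\le\sqrt{2L}$. With the stated probability, Lemma 4.1 holds together with the following.

(a) $|A_i^TA_j|\le C\sqrt{mL}$ for $i\ne j$.

(b) At least $k/2$ of the $\xi_j$ exceed $h$, and at most $2k^2$ exceed $h'$. Every interval of length $L^{7/4}/k$ whose right endpoint is at least $h$ contains at most $L^{5/2}$ of them.

(c) For $\|x\|\le1$, the matrix $n^{-1}\sum_j\psi(A_j^Tx)A_jA_j^T$ is within $m^{-2}$ in norm of $\mathbb E[\psi(g^Tx)gg^T]$, where $g\sim N(0,I)$.

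Property (a) is a Gaussian tail bound. Property (b) follows from Chernoff's inequality and a covering by at most $n$ intervals of twice the length, each with expected count $O(L^{9/4})$. For (c), Bernstein's inequality bounds the probability of an entrywise error $m^{-4}$ by $2\exp(-nm^{-4\gamma-8}/C)$. A union bound over a $(1/n)$-net finishes the argument, because both matrices are $Cm^{2\gamma+3}$-Lipschitz in $x$.

By (2.1), we have $\|x\|\le L^{-1/2}$ on $\Lambda$, so $\mathbb P(g^Tx>1/2)\le n^{-1/8}$. Replacing $\psi(z)$ by the $C$-Lipschitz function $\psi(\min\{z,1/2\})$ therefore changes the expectation in (c) by at most $m^{-2}$. By rotation invariance, for $x\in\mathrm{int}(\Lambda)$,

$$n^{-1}AS^{-2\gamma}A^T=aI+\beta\frac{xx^T}{\|x\|}+A\Delta A^T+\Xi. \tag{4.1}$$

Here $|a-1|\le C\|x\|$, $|\beta|\le C$ and $\|\Xi\|\le2m^{-2}$, and the second term is absent at $x=0$. The matrix $\Delta$ is nonnegative, diagonal and supported on $\{j:s_j<1/m\}$.

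Let $J_i$ be the set of indices whose slack is below $1/m$ at one of $x^0,\dots,x^i$. We prove $|J_i|\le iL^{5/2}$ by induction, starting from $J_0=\emptyset$. Suppose that this holds for some $i\le k/L^3$, so that $|J_i|<k/2$. Let $\Pi$ be the orthogonal projection onto the range of $A_{J_i}$. By (a), we have $A_{J_i}^TA_{J_i}\succeq mI/4$. Hence

$$\|\Pi\hat c\|\le C\sqrt{kL/m},\qquad \|\Pi A_j\|\le C\sqrt{kL}\quad(j\notin J_i). \tag{4.2}$$

At $x=x^l$ with $l\le i$, rescale the direction to $d=n[AS^{-2\gamma}A^T]^{-1}\hat c$, and rescale the stepsize accordingly. By (4.1), $\|d\|\le2$ and

$$ad=(I-\Gamma)(\hat c-\beta'x-\Xi d),$$

where $|\beta'|\le C$ and $\Gamma=I-a(aI+A\Delta A^T)^{-1}$. We have $0\preceq\Gamma\preceq\Pi$, so $\hat c^Td\ge1/2$. Consequently,

$$\sum_{l\le i}\alpha^l\le2\hat c^Tx^{i+1}\le1.$$

We can write $x^l=r\hat c+p+f$, with $p$ in the range of $\Pi$, by starting from zero and using the updates

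$$\begin{aligned}
r^+&=r+\alpha(1-\beta'r)/a,\\
p^+&=p-\alpha\big[(1-\beta'r)\Gamma\hat c+\beta'(I-\Gamma)p\big]/a,\\
f^+&=f-\alpha(I-\Gamma)(\beta'f+\Xi d)/a.
\end{aligned}$$

The discrete Gronwall inequality gives, successively, $|r|\le C$, $\|p\|\le C\sqrt{kL/m}$ and $\|f\|\le Cm^{-2}$. Put $\eta=CL/k$. Since $\sqrt m=k^2$, (4.2) shows that the coefficient $r$ of $x^{i+1}$ satisfies

$$|\hat c^Tx^{i+1}-r|\le\eta,\qquad |A_j^Tx^{i+1}-r\xi_j|\le\eta\quad(j\notin J_i).$$

Let $\xi^*=\max_{j\notin J_i}\xi_j$. By (b), we have $\xi^*\ge h$, and feasibility gives $r\xi^*\le1+\eta$. Any $j\in J_{i+1}\setminus J_i$ has $r\xi_j\ge1-2\eta$. Since $r\ge-\eta$ and $|\xi_j|\le C\sqrt L$, this forces $r>0$ and

$$(1-3\eta)\xi^*\le\xi_j\le\xi^*.$$

This interval has length at most $CL^{3/2}/k$. By (b), at most $L^{5/2}$ indices are added, which completes the induction. We have also shown that

$$\hat c^Tx^{i+1}\le(1+C\eta\sqrt L)/h.$$

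On the other hand, Lemma 4.1 and (b) give

$$\|c\|=\sum_j\xi_jy_j^*\le h'\,\mathrm{OPT}+CL^{5/2}.$$

The Gaussian hazard rate is at most $2h$ on $[h',h]$. Thus $\log k\le2h(h-h')$, and $h'/h\le1-\log m/(16L)$. Combining the last three estimates gives

$$\frac{c^Tx^{i+1}}{\mathrm{OPT}}\le\Big(1-\frac{\log m}{16L}\Big)\Big(1+\frac{CL^{5/2}}k\Big)\le1-\frac{\log m}{20L}.\qquad\square$$

When $n$ is a fixed, sufficiently large power of $m$, Theorems 3.4 and 4.4 give an exponential separation in iteration counts. The classical method needs polynomially many iterations to reach a constant relative accuracy. The partial case of Algorithm 2.4 reaches accuracy $1/n$ in polylogarithmically many.

## 5 Conclusion

On the Gaussian linear programs of Assumption 2.1, distant constraints increase the number of iterations as well as the cost of each one. For $n\le m^3$, following the full AS trajectory takes $\sqrt{n/m}$ steps up to logarithmic factors. Keeping the $2m$ nearest constraints, together with a multiple of the identity, removes the polynomial factor. The constants and the powers of $\log n$ in our proofs are large, so the results are asymptotic.

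Three questions remain open. For $n>m^3$, our bounds for the full trajectory are $m$ and $\sqrt{n/m}$, and we expect the lower one to be correct. We do not know whether the partial iteration of [13], without recentering, also has a polylogarithmic bound. Finally, our proofs cover only linear objectives.
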